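# Limits of Gradient Estimation in Two-intersection Traffic Light Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Infinitesimal Perturbation Analysis (IPA) gradient estimator for two traffic lights in tandem can be improved. We use the Stochastic Flow Model (SFM) of Geng and Cassandras with unit discharge rates. Arrival rates are stationary and mixing, with bounded bursts, controlled variation and load below capacity. Over a horizon $T$, the worst-case mean square error of IPA has order $T$. We prove that the smallest worst-case error of any estimator has order $\Delta^2/T$, where $\Delta$ is the discrepancy of the multiples of the ratio of the two cycle lengths. This holds for all ratios outside an explicit finite set of fractions, and an unbiased estimator attains it. Outside that set, IPA is optimal in order exactly when the ratio is rational. For almost every ratio, its error can be reduced by a factor $T^{2-o(1)}$ and no more.

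## 1. Introduction

Adaptive Traffic Light Control (TLC) uses measured traffic to retune the lengths of GREEN and RED periods. A gradient method observes the roads for a time $T$, estimates the gradient of the mean queue content over that horizon, and moves the timings against it. Unbiasedness is not enough for such an estimate to be useful. A change in a cycle length moves the $k$th light switching $k$ times as far as the first, so a longer record need not give a better estimate. With two intersections, the change also makes one light drift relative to the other.

Perturbation analysis was applied to a single intersection in Panayiotou et al. (2005), and smoothed estimators for queueing models of one and two intersections are given in Howell (2006). Using the framework of Cassandras et al. (2010), Geng and Cassandras (2012) derive the IPA estimator for two intersections with four free GREEN lengths. They observe that optimization favors nearly equal cycles. Later work treats blocking (Geng and Cassandras, 2015), regulation with fixed cycles (Seatzu and Wardi, 2015), threshold policies (Fleck et al., 2016), and networks with turns and delays (Chen and Cassandras, 2024). We know of no lower bound over all estimators in this literature. Such bounds exist for black-box function evaluations (Alabdulkareem and Honorio, 2020; Lam et al., 2020). The closest to ours is that of Ziemann et al. (2022), who apply Le Cam's two-point method to policy gradients in linear systems. Estimation rates that depend on Diophantine approximation appear in a deconvolution problem in Johnstone and Raimondo (2004).

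In this paper, we find the optimal error in the model of Geng and Cassandras (2012), under unit discharge rates and assumptions (A1)–(A3) below. Let $\rho$ be the ratio of the cycle lengths, and let $\Delta_N$ be the largest discrepancy of $\rho,2\rho,\ldots,n\rho$ modulo 1, for $n$ up to the number $N$ of cycles observed. Unless $\rho$ is a fraction with a small denominator, the minimax mean square error has order $\Delta_N^2/T$ (Theorem 4). In the parameter range of their experiments, "small" means at most 5.

The rate ranges from $(\log T)^2/T$ to $T$, whereas IPA always has worst-case error of order $T$. Order $T$ is unavoidable when all four GREEN lengths are equal, as in the optimum they report for unit weights.

Section 2 gives the model and the estimation problem. In Section 3, we analyze IPA and construct a better estimator. Lower bounds are proved in Section 4, the resulting rates are evaluated in Section 5, and Section 6 concludes.

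## 2. Problem Formulation

Roads 1 and 2 cross at the first intersection, and roads 3 and 4 at the second. The outflow of road 1 enters road 3 immediately. We assume that $(i)$ there are no turns, YELLOW periods or blocking, $(ii)$ a nonempty queue with a GREEN light discharges at rate 1, and $(iii)$ the queue contents $x_n(t)$ start at zero.

The GREEN length of road $n$ is $\theta_n$, where $\theta\in\Theta=[\theta_{\min},\theta_{\max})^4$ and $\theta_{\min}>0$. Set
$$T_1=\theta_1+\theta_2,\qquad T_2=\theta_3+\theta_4,\qquad \rho=T_2/T_1,\qquad N=\lfloor T/T_2\rfloor .$$
Road 1 is GREEN on $\phi_1+kT_1+[0,\theta_1)$ and road 3 on $\phi_2+kT_2+[0,\theta_3)$, $k\in\mathbb Z$. Roads 2 and 4 are GREEN at the remaining times. Each $\phi_j$ is a given affine function of the GREEN lengths of its own intersection. This covers any fixed initial state of the light clocks.

The arrival rate process $\alpha=(\alpha_1,\alpha_2,\alpha_4)$ is stationary and right-continuous on $\mathbb R$. Write $A_n(s,t)=\int_s^t\alpha_n$, and let TV denote the total variation of a function. Fix $\sigma\ge0$, $K\ge2$ and $0<\bar\alpha<\gamma:=\theta_{\min}/(\theta_{\min}+\theta_{\max})$. The law $P$ of $\alpha$ is unknown, but belongs to the class $\mathcal P$ defined as follows.

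- **(A1)** $0\le\alpha_n\le1$, and $A_n(s,t)\le\sigma+\bar\alpha(t-s)$ for all $s\le t$.
- **(A2)** $E[\mathrm{TV}(\alpha|_{[0,1]})^2]\le K$.
- **(A3)** For $s\ge0$, the correlation between square-integrable functions of $\alpha|_{(-\infty,0]}$ and of $\alpha|_{[s,\infty)}$ is at most $K(1+s)^{-2}$.

Given weights $w_n>0$, the sample cost and expected cost are
$$L_T(\theta)=\frac1T\int_0^T\sum_{n=1}^4w_nx_n(t)\,dt,\qquad J_T(\theta;P)=E_P[L_T(\theta)].$$
We write $\partial_i$ for the right derivative in $\theta_i$ and $\nabla=(\partial_1,\ldots,\partial_4)$, so simultaneous events need not be excluded. The IPA estimator is $\nabla L_T$, evaluated with exact flow rates. Our objective is to compare its error with
$$R_T(\theta)=\inf_{\hat G}\ \sup_{P\in\mathcal P}E_P\big|\hat G-\nabla J_T(\theta;P)\big|^2 .$$
The infimum runs over all, possibly randomized, functions of $\theta$ and $\alpha|_{[0,T]}$. This record determines the queues under every light setting. Hence the definition includes finite differences, smoothed estimators, and simulation of a model fitted to the data.

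The answer involves the discrepancies
$$d_n=\sup_I\big|\#\{1\le k\le n:k\rho\in I\}-n|I|\big|,\qquad \Delta_N=\max_{n\le N}d_n,$$
where $I$ ranges over the arcs of $\mathbb R/\mathbb Z$. Rotating all the points leaves $d_n$ unchanged, and $1\le\Delta_N\le N$. We use two classical facts.

- **Koksma's inequality** (see Drmota and Tichy, 1997). If $\mu$ is a signed measure of total mass zero on a circle and $\|\mu\|=\sup_I|\mu(I)|$, then $|\int f\,d\mu|\le\mathrm{TV}(f)\|\mu\|$.
- **Schmidt's theorem** (Schmidt, 1972). Every sequence modulo 1 has an initial segment of length at most $N$ with discrepancy at least an absolute constant times $\log N$. Thus $\Delta_N\ge c\log N$.

Throughout, $T$ is large. Positive constants $c,C$ and those in $O(\cdot)$ depend only on the fixed data above, and not on $\theta$, $P$ or $T$, unless stated otherwise. We write $f\asymp g$ if $f/g$ stays between two positive constants, which may depend on $\theta$, for all large $T$.

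## 3. IPA and an Improved Estimator

### 3.1 State Derivatives

Let $S_n(s,t)$ be the GREEN time of road $n$ in $[s,t]$. The standard formulas for a fluid queue and a tandem (Le Boudec and Thiran, 2001) are
$$x_n(t)=\max_{0\le u\le t}\{A_n(t-u,t)-S_n(t-u,t)\},\qquad n=1,2,4,\tag{1}$$
$$x_1(t)+x_3(t)=\max_{0\le v\le u\le t}\{A_1(t-u,t)-S_1(t-u,t-v)-S_3(t-v,t)\}.\tag{2}$$
Since $S_n(s,t)\ge\gamma(t-s)-\theta_{\max}$, (A1) makes every term negative when $u$ exceeds
$$W=(\sigma+2\theta_{\max})/(\gamma-\bar\alpha).$$

A *window* is a function $a=(a_1,a_2,a_4):[0,W]\to[0,1]^3$ of bounded variation. The window observed at time $s$ is $a^s(u)=\alpha(s-u)$. Define $X_t(a;\theta)$ by evaluating $\sum_nw_nx_n(t)$ through (1)–(2), with $u\le\min(t,W)$ and with $\int_0^ua_n$ in place of $A_n(t-u,t)$. Then $|X_t|\le C$, and the actual weighted content is $X_t(a^t;\theta)$.

For $t\ge W$, time enters only through the phases of the lights. Thus, for a function $\Psi$ depending on $a$,
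$$X_t(a;\theta)=\Psi(t-\phi_1-jT_1,\ t-\phi_2-kT_2,\ \theta)\quad\text{for all integers }j,k.\tag{3}$$

**Lemma 1.** *For $|y|,|y'|\le5\theta_{\max}$, the function $\Psi(y,y',\theta)$ is $C$-Lipschitz and has one-sided directional derivatives. Its one-sided derivatives in $y$ have total variation at most $C(1+\mathrm{TV}(a))$ over a period. For every $t\ge0$, $X_t(a;\cdot)$ is $C(1+t)$-Lipschitz and has one-sided directional derivatives.*

*Proof.* Cut $[0,\min(t,W)]$ into cells at the lags $t-\tau$ of the switching times $\tau$ of both lights. With $\tilde A(u)=\int_0^ua_1$ and $\tilde S_n(u)=S_n(t-u,t)$, the expression in (2) is
$$[\tilde A(u)-\tilde S_1(u)]+[\tilde S_1(v)-\tilde S_3(v)].$$
In a cell, each $\tilde S_n$ has constant slope 0 or 1. Hence both brackets, and also $\tilde A-\tilde S_3$, are monotone there. Without decreasing the expression, move $v$ to a cell endpoint or to $u$. Then move $u$ to a cell endpoint, together with $v$ if they coincide. The same argument applies to (1).

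Each maximum therefore runs over a bounded number of choices $u=e$, $v=\min(e,e')$, where $e,e'$ are lags clipped to $[0,\min(t,W)]$. Each resulting term has the form $\int_0^ua_n-s$. Here $u$ and $s$ are continuous piecewise affine functions of $(y,y',\theta)$, with boundedly many pieces and bounded slopes. Since $a$ is bounded and has one-sided limits, the first assertion follows.

As a function of $y$, each term has a bounded derivative of variation at most $C(1+\mathrm{TV}(a))$. It is therefore a difference $f_j-g_j$ of convex functions with Lipschitz constants of that size. So is the maximum, because
$$\max_j(f_j-g_j)=\max_j\Big(f_j+\sum_{l\ne j}g_l\Big)-\sum_lg_l .$$
This proves the second assertion.

Finally, choose $j,k$ in (3) so that the phases lie in $[0,2\theta_{\max})$. Their $\theta$-derivatives are $O(1+t)$, which gives the last assertion. For $t<W$, the same proof applies with $t$ in place of $W$. ∎

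### 3.2 Cost Derivatives

We now hold one window fixed over the whole horizon and define
$$\Gamma_T(a)=\nabla\,\frac1T\int_0^TX_t(a;\theta)\,dt .$$
All the windows $a^s$ have the same law. Lemma 1 and dominated convergence give
$$E_P[\nabla L_T]=\nabla J_T(\theta;P)=E_P[\Gamma_T(a^s)]\quad\text{for every }s.\tag{4}$$

Let $F(y,\theta)=\int_0^{T_2}\Psi(y+u,u,\theta)\,du$, and let $F^+,F^-$ be its right and left derivatives in $y$. Set $\kappa=(-\rho,-\rho,1,1)$ and $y_k=\phi_2-\phi_1+kT_2$.

**Lemma 2.** *With the sign $\pm$ equal to that of $\kappa_i$, and uniformly in $a$,*
$$\Gamma_{T,i}(a)=\frac{\kappa_i}{T}\sum_{k=1}^NkF^\pm(y_k)+O(1).\tag{5}$$
*Consequently, $|\Gamma_T(a)|\le C(1+\mathrm{TV}(a))\Delta_N$.*

*Proof.* Cut $[0,T]$ at the times $\phi_2+kT_2$. If cycle $k$ lies inside $(W,T)$, it contributes $F(y_k-jT_1,\theta)$ to $\int X_t\,dt$. We fix $j=k\rho+O(1)$ so that the first argument lies in $[0,T_1)$. The $\theta_i$-derivative of that argument is $k\kappa_i+O(1)$. Since $F$ is $C$-Lipschitz, the derivative of the contribution is $k\kappa_iF^\pm(y_k)+O(1)$.

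The two remaining pieces of $[0,T]$ have bounded length and a bounded integrand. Their endpoints and integrands have derivatives $O(T)$, so they contribute $O(T)$. Adding or removing boundedly many terms of the sum also costs $O(T)$. Dividing by $T$ proves (5).

The function $F$ is Lipschitz and $T_1$-periodic in $y$, so $F^\pm$ has mean zero. Lemma 1 and Koksma's inequality bound each sum $\sum_{k=j}^NF^\pm(y_k)$ in modulus by $C(1+\mathrm{TV}(a))\Delta_N$. Summing over $j=1,\ldots,N$ proves the second claim. ∎

### 3.3 Estimation Error

IPA gives the noise of cycle $k$ a weight proportional to $k$, and the noise of distant cycles does not cancel. In $\Gamma_T(a)$, the same arrivals meet every phase of the lights, which produces the cancellation in Lemma 2. We therefore propose
$$\hat G_T=\frac1M\sum_{j=1}^M\Gamma_T(a^{jW}),\qquad M=\lfloor T/W\rfloor.\tag{6}$$
This requires the arrival record and $W$, but no other knowledge of $P$.

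**Theorem 1.** *For every $\theta\in\Theta$ and $P\in\mathcal P$, both $\nabla L_T$ and $\hat G_T$ are unbiased, and*
$$E_P|\nabla L_T-\nabla J_T|^2\le CT,\qquad E_P|\hat G_T-\nabla J_T|^2\le C\Delta_N^2/T .$$

*Proof.* Unbiasedness is (4). We have $\partial_iL_T=T^{-1}\int_0^T\partial_iX_t(a^t;\theta)\,dt$. By Lemma 1 and (A3), the integrands at $t$ and $t'$ have covariance at most $CT^2(1+|t-t'|)^{-2}$. Integration gives the first bound.

By (A3), the error of (6) is at most $(C/M)E_P|\Gamma_T(a^0)|^2$. Lemma 2 and (A2) give the second bound. ∎

## 4. Lower Bounds

### 4.1 Reduction to the Size of the Gradient

Let $\xi$ be the stationary $\{0,1\}$-valued process that is redrawn at the points of a rate-one Poisson process, taking the value 1 with probability $\omega$. For a law $P$, let $P_\omega$ be the law of $\xi\alpha$, with $\xi$ independent of $\alpha\sim P$.

The process $\xi$ is a two-state Markov chain. Its maximal correlation across a gap $s$ is at most $e^{-s}\le2(1+s)^{-2}$, and its variation on $[0,1]$ has second moment at most 2. Hence, if $P$ feeds one road at a constant rate at most $\bar\alpha$ and the others at rate zero, then $P_\omega\in\mathcal P$ for every $\omega\in[0,1]$.

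**Lemma 3.** *If $P_\omega\in\mathcal P$ for all $\omega\le\omega_0$, then*
$$R_T(\theta)\ge c\,|\nabla J_T(\theta;P_{\omega_0})|^2/T .$$

*Proof.* Write $\omega=\sin^2u$. Divide the range of $u$ corresponding to $[0,\omega_0]$ into $n=\lceil2\sqrt{1+T}\rceil$ equal steps, of length $h\le\pi/(2n)$. The gradient vanishes at $\omega=0$. So at the ends of some step the gradients $G,G'$ satisfy
$$\delta:=|G-G'|\ge|\nabla J_T(\theta;P_{\omega_0})|/n .$$

Reveal to the estimator the process $\alpha$, the $Z$ Poisson points in $[0,T]$, and the $Z+1$ draws that determine $\xi$ there. The two laws $Q,Q'$ of these data satisfy
$$\int\sqrt{dQ\,dQ'}=E[(\cos h)^{Z+1}]\ge1-(1+T)h^2/2\ge1/2 .$$
Le Cam's inequality $\int\min(dQ,dQ')\ge\frac12(\int\sqrt{dQ\,dQ'})^2$ (Tsybakov, 2009) now gives
$$E_Q|\hat G-G|^2+E_{Q'}|\hat G-G'|^2\ge\frac{\delta^2}{2}\int\min(dQ,dQ')\ge\frac{\delta^2}{16}.\qquad∎$$

### 4.2 Shifting a RED Period

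Consider a queue with a right-continuous inflow rate $0\le\beta\le1$, and write $B(s,t)=\int_s^t\beta$. Suppose it is empty at time $b$, when a RED period of length $r$ begins, followed by a GREEN period of length $g$.

**Lemma 4.** *Assume $B(s,s+r+g)<g$ for all $s$. Then the queue is empty at $b+r+g$. The integral of its content over the cycle is unchanged if $g$ increases, and its right derivative in $b$ is*
$$f(b)=\int_b^{\eta(b)}(\beta(t)-\beta(b))\,dt=m(b)-\beta(b)(r+m(b)),\tag{7}$$
*where $\eta(b)=\max\{t:t-b-B(b,t)\le r\}$ and $m(b)=B(b,\eta(b))=\eta(b)-b-r$.*

*Proof.* The function $t-b-B(b,t)$ is nondecreasing and exceeds $r$ at $t=b+r+g$. The content at $b+u$ is the positive part of $B(b,b+u)-(u-r)^+$. This expression is negative for $u>\eta(b)-b$, which proves the first two claims.

Its right derivative in $b$ is $\beta(b+u)-\beta(b)$. For $u\le r$, the positive part has no effect. For $r<u<\eta(b)-b$, the expression is nonnegative. If it is zero, then $\beta(b+u)=1$, so its derivative is nonnegative and is again unaffected by the positive part. Integrating over $u$ gives (7). ∎

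Suppose that only one road $n\in\{3,4\}$ of the second intersection carries traffic, and that Lemma 4 applies to it with $g=\theta_n$. Its RED periods start at times $b_k$ with $b_{k+1}-b_k=T_2$ and $\partial_nb_k=k+O(1)$. By induction, the queue is empty at every $b_k$. Treating the end pieces as in Lemma 2, we obtain
$$\partial_nL_T=\frac{w_n}{T}\sum_{k=1}^Nkf(b_k)+O(1),\tag{8}$$
with a deterministic bound on the remainder. From now on, let
$$\lambda_0=\min\{\bar\alpha,\ \theta_{\min}/(48\theta_{\max})\}.$$

**Theorem 2.** *There is one law $P\in\mathcal P$ under which IPA has mean square error at least $cT$ for every $\theta\in\Theta$.*

*Proof.* Take $\alpha=(0,0,\lambda_0\xi)$ with $\omega=1/2$, and use (8) with $n=4$. Since $m\le\lambda_0T_2<\theta_{\min}/2$, we have $\eta(b_k)\le b_{k+1}-\theta_{\min}/2$. By the Markov property, the $f(b_k)$ are independent given all the values $\xi(b_k)$. Each of the following events has conditional probability at least $c$.

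- $\xi$ is constant on $[b_k,b_{k+1}-\theta_{\min}/2]$. Then $f(b_k)=0$.
- $\xi\ne\xi(b_k)$ throughout the second half of the RED period. The integrand in (7) has one sign, so $|f(b_k)|\ge\lambda_0\theta_{\min}/2$.

Each $f(b_k)$ thus has conditional variance at least $c$. The main term of (8) has variance at least $cT^{-2}\sum_{k\le N}k^2\ge cT$, and the bounded remainder does not change this order. ∎

### 4.3 Irrational Cycle Ratios

Now take the constant input $\alpha=(\lambda,0,0)$, with $0\le\lambda\le\lambda_0$, and measure time from $\phi_1$. After its first complete RED period, road 1 has the $T_1$-periodic outflow
$$\beta=1\ \text{on }[0,\ell),\qquad\beta=\lambda\ \text{on }[\ell,\theta_1),\qquad\beta=0\ \text{on }[\theta_1,T_1),$$
where $\ell=\lambda\theta_2/(1-\lambda)$ is the time needed to clear its queue. At all times $B(s,t)\le\lambda(t-s+\theta_2)$, so Lemma 4 applies to queue 3 with $r=\theta_4$. The initial transient affects only boundedly many terms in (8).

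Let $f_\lambda$ be the function (7) for this periodic inflow. It is the derivative of a periodic Lipschitz function, so it has mean zero. On the circle $\mathbb R/T_1\mathbb Z$, let $\mu_k$ be the unit mass at $b_k$ minus the uniform probability measure. Put
$$\nu=\sum_{k=1}^N\frac kN\mu_k,\qquad D=\|\nu\| .$$
Then (8) reads
$$\partial_3J_T=\frac{w_3N}{T}\int f_\lambda\,d\nu+O(1).\tag{9}$$
We show that some $\lambda$ makes this as large as Lemma 2 permits. Let $q_*=6\theta_{\max}/(\lambda_0\theta_{\min})$.

**Lemma 5.** *Suppose $|\rho-p/q|\le q^{-2}$ for coprime integers $p,q$ with $q\ge q_*$. Then $R_T(\theta)\ge c\Delta_N^2/T$ for all $T\ge T_0(q)$.*

Every irrational $\rho$ has such an approximation.

*Proof.* There are three steps.

**(1)** *The weights $k/N$ preserve the discrepancy.* Choose measures $U_n$, $n\in\mathbb Z$, with $U_0=0$ and $U_n-U_{n-1}=\mu_n$. Let $\bar U_n=N^{-1}\sum_{i=1}^NU_{n-i}$, so that $\nu=U_N-\bar U_N$. By rotation invariance,
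$$\|U_{n+j}-U_n\|=d_j,\qquad\|U_n-\bar U_n\|=D,\qquad\|\bar U_{n+1}-\bar U_n\|=d_N/N .$$
The triangle inequality gives $d_j\le2D+jd_N/N$. Also $U_N=\nu+N^{-1}\sum_{j=0}^{N-1}U_j$, so $d_N\le3D+d_N/2$. Hence $d_N\le6D$, and
$$\Delta_N\le8D.\tag{10}$$

**(2)** *The discrepancy is visible on a short arc starting at 0.* Let $\psi(y)$ be the fractional part of $y/T_1$, and let $H(x)=\int\psi(y-x)\,d\nu(y)$. Then $\nu([x,x'))=H(x')-H(x)$, so $D=\sup H-\inf H$. Summation by parts gives
$$|H(x+T_2)-H(x)|=\Big|\frac1N\sum_{k=0}^{N-1}\psi(b_k-x)-\psi(b_N-x)\Big|\le1 .$$

The points $jT_2$, $0\le j<q$, lie within $T_1/q$ of distinct multiples of $T_1/q$ on the circle. They therefore meet every closed arc of length $3T_1/q\le\lambda_0\theta_{\min}$. So every $x$ is carried into $[0,\lambda_0\theta_{\min}]$ by fewer than $q$ rotations through $T_2$. The oscillation of $H$ on this interval is thus at least $D-2(q-1)$, and some $\ell$ in it satisfies
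$$|\nu([0,\ell))|\ge D/2-q.\tag{11}$$
This $\ell$ equals $\lambda\theta_2/(1-\lambda)$ for some $\lambda\le\lambda_0$, which we now fix.

**(3)** *The function $f_\lambda$ is close to a multiple of the indicator of this arc.* By (7),
$$f_\lambda=-\theta_4\beta+(1-\beta)m,\qquad 0\le m\le3\lambda\theta_{\max}.$$
The function $m(b)=B(0,\eta(b))-B(0,b)$ is a difference of two nondecreasing functions, each gaining $\lambda T_1$ per period. Thus $\mathrm{TV}(m)\le4\lambda\theta_{\max}$. Also $\mathrm{TV}(\beta)\le2$ and $\mathrm{TV}(\beta-\mathbf 1_{[0,\ell)})\le2\lambda$. It follows that
$$\mathrm{TV}\big(f_\lambda+\theta_4\mathbf 1_{[0,\ell)}\big)\le12\lambda\theta_{\max}\le\theta_{\min}/4 .$$

Koksma's inequality and (11) now give
$$\Big|\int f_\lambda\,d\nu\Big|\ge\theta_{\min}D/4-\theta_{\max}q .$$
By (9) and (10), $|\partial_3J_T|\ge c\Delta_N-Cq$. Schmidt's theorem absorbs the last term for $T\ge T_0(q)$. Lemma 3 with $\omega_0=1$ completes the proof. ∎

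### 4.4 Rational Cycle Ratios

From here on, constants may depend on $\theta$. Call a RED period $[b,b+\theta_4]$ of road 3 *neutral* if either of the following holds, the periods of road 1 being half-open as in Section 2.

- It is contained in a single RED period of road 1.
- The time $b$ is interior to a GREEN period of road 1, and $b+\theta_4$ lies in a GREEN period of road 1.

**Theorem 3.** *Let $\rho=p/q$ in lowest terms. Then either $R_T(\theta)\asymp T$ or $R_T(\theta)=O(1/T)$. The first alternative holds if some RED period of road 3 is not neutral. In particular, it holds for any offsets $\phi_1,\phi_2$ if $q\ge2\theta_{\max}/\theta_{\min}$, or if $\theta_1=\theta_2=\theta_3=\theta_4$.*

*Proof.* Theorem 1 gives $R_T\le CT$. We evaluate $f_\lambda(b)$ for fixed $b$ and all small $\lambda>0$, writing $r=\theta_4$. Flow conservation in queue 1 gives
$$m=x_1(b)+\lambda(r+m)-x_1(\eta).$$
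If road 1 is RED at $b$, let $u$ be the elapsed RED time, so that $x_1(b)=\lambda u$. If it is RED at $b+r$, let $v$ be the elapsed RED time, so that $x_1(\eta)=\lambda(v+m)$. If it is GREEN at $b+r$, then $x_1(\eta)=0$, because the maximality of $\eta$ excludes the interval where $\beta=1$. Using (7), we obtain five cases according to the color of road 1.

**(1)** *A GREEN period starts at $b$.* Then $f_\lambda(b)=-r$.

**(2)** *$b$ is interior to GREEN and $b+r$ is GREEN.* Then $f_\lambda(b)=0$.

**(3)** *$b$ is interior to GREEN and $b+r$ is RED.* Then $f_\lambda(b)=-\lambda v-\lambda^2(r-v)$, with $r-v>0$.

**(4)** *$b$ is RED and $b+r$ is GREEN.* Then $f_\lambda(b)=(u+r)\lambda/(1-\lambda)$.

**(5)** *Both times are RED.* Then $f_\lambda(b)=\lambda(u+r-v)$. Here $u+r-v\ge0$, with equality exactly when both lie in the same RED period.

Suppose that $\sum_{k=1}^qf_\lambda(b_k)=0$ for all small $\lambda>0$. The functions $1$, $\lambda$, $\lambda^2$ and $\lambda/(1-\lambda)$ are linearly independent. The coefficients of $1$, $\lambda^2$ and $\lambda/(1-\lambda)$ exclude cases (1), (3) and (4), respectively. The coefficient of $\lambda$ then forces equality in every instance of case (5). So all RED periods are neutral.

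If some period is not neutral, the sum is therefore nonzero for some $\lambda\le\lambda_0$. Since $f_\lambda(b_k)$ is $q$-periodic in $k$, (8) gives $|\partial_3J_T|\ge cT$. Lemma 3 gives $R_T\ge cT$.

If $q\ge2\theta_{\max}/\theta_{\min}$, the points $b_k$ have spacing $T_1/q<\theta_{\min}$ on the circle. One lies in $[T_1-\theta_{\min},T_1)$, and its RED period is not neutral. If all four GREEN lengths are equal, road 1 has different colors at $b$ and $b+r$, so no period is neutral.

It remains to prove the dichotomy. By periodicity, (5) becomes
$$\Gamma_T(a)=\frac{N^2}{T}\zeta(a)+O(1),\qquad\zeta_i(a)=\frac{\kappa_i}{2q}\sum_{k=1}^qF^\pm(y_k),$$
where $\zeta$ and the remainder are bounded uniformly in $a$. If $E_P[\zeta(a^0)]=0$ for all $P\in\mathcal P$, replace $\Gamma_T$ in (6) by $\Gamma_T-N^2\zeta/T$. The resulting estimator is unbiased and has error $O(1/T)$.

Otherwise, fix $P\in\mathcal P$ with $E_P[\zeta(a^0)]\ne0$. Given $\alpha$ and the $Z$ Poisson points in a window, the mean of $\zeta$ under $P_\omega$ is a polynomial in $\omega$. For complex $\omega$ it is bounded by $C(|\omega|+|1-\omega|)^{Z+1}$. Thus $E_{P_\omega}[\zeta]$ is an entire function of $\omega$. It is nonzero at $\omega=1$, and hence at arbitrarily small $\omega_0>0$.

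For small $\omega$ we have $P_\omega\in\mathcal P$. Indeed, (A1) is inherited and the second moment in (A2) is $O(\omega)$. Property (A3) holds because combining two independent pairs gives a pair whose maximal correlation is the larger of the two (Witsenhausen, 1975). By (4), $|\nabla J_T(\theta;P_{\omega_0})|\ge cT$, and Lemma 3 gives $R_T\ge cT$. ∎

The second alternative does occur. Let $T_1=T_2$, and let the closure of each GREEN period of road 1 lie in the interior of a GREEN period of road 3. Queue 3 then stays empty at all nearby offsets, so $F^\pm(y_k)=0$. By (5), the estimator (6) has error $O(1/T)$.

## 5. Optimal Rates

Call $\rho$ *exceptional* if it is a fraction with reduced denominator less than $2\theta_{\max}/\theta_{\min}$. Only finitely many exceptional ratios occur in $\Theta$. For $\theta_{\min}=15$ and $\theta_{\max}=40$, their denominators are at most 5.

**Theorem 4.** *In the model of Section 2, if $\rho$ is not exceptional, then*
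$$R_T(\theta)\asymp\frac{\Delta_N^2}{T},$$
*and the unbiased estimator (6) attains this order. The worst-case mean square error of IPA has order $T$ at every $\theta\in\Theta$.*

*Proof.* Theorem 1 gives the upper bounds, and Theorem 2 the lower bound for IPA. The lower bound on $R_T$ is Lemma 5 for irrational $\rho$. For rational $\rho$ it follows from Theorem 3 and $\Delta_N\le N$. ∎

Let $\langle x\rangle$ denote the distance from $x$ to the nearest integer.

**Corollary.** *For non-exceptional $\rho$, the following hold.*

*(a) IPA attains the order of $R_T$ if and only if $\rho$ is rational.*

*(b) $R_T\ge c(\log T)^2/T$. This is the exact order when $\rho$ is irrational with bounded partial quotients, as for $\rho=\sqrt2$. For almost every $\rho$ and every $\varepsilon>0$, $R_T=O((\log T)^{2+\varepsilon}/T)$.*

*(c) $R_T\to0$ if and only if $q^2\langle q\rho\rangle\to\infty$ as the integer $q\to\infty$.*

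*Moreover, the upper and lower Lebesgue integrals of $R_T$ over any fixed box in $\Theta$ with nonempty interior have order 1.*

*Proof.* We recall two standard estimates. For irrational $\rho$, let $q_j$ be the denominators of its continued fraction convergents, so that $q_{j+2}\ge2q_j$ and $\langle q_j\rho\rangle<1/q_{j+1}$. The first $q_j$ multiples of $\rho$ lie within $1/q_j$ of distinct multiples of $1/q_j$, so $d_{q_j}\le3$. Expanding $n\le N$ greedily in the $q_j$ and using subadditivity of $d_n$ gives
$$\Delta_N\le3\sum_{j:\,q_j\le N}\frac{\min(N,q_{j+1})}{q_j}.\tag{12}$$
Next, if $\langle q\rho\rangle\le1/(2N)$, the first $N$ multiples lie within $1/(2q)$ of multiples of $1/q$, all on the same side. They miss an open arc of length $1/(2q)$, so
$$\Delta_N\ge N/(2q).\tag{13}$$

For (a), $\Delta_N\asymp N$ for rational $\rho$ by (13), while $\Delta_N=o(N)$ for irrational $\rho$ by equidistribution.

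For (b), the lower bound is Schmidt's theorem, and (12) gives $\Delta_N=O(\log N)$ for bounded partial quotients. The last claim follows from Khinchin's theorem that $d_n=O((\log n)^{1+\varepsilon})$ for almost every $\rho$ (see Drmota and Tichy, 1997).

For (c), suppose $q^2\langle q\rho\rangle\le A$ for some $A>0$ and infinitely many $q$. Taking $N=\lfloor q^2/(2A)\rfloor$ and $T=NT_2$ in (13) gives $\Delta_N^2/T\ge c$ along a sequence. Conversely, suppose $q^2\langle q\rho\rangle\to\infty$. Then $\rho$ is irrational and $\epsilon_j:=\sqrt{q_{j+1}}/q_j\to0$. The $j$th term of (12) is at most $\epsilon_j\sqrt{\min(N,q_{j+1})}$, so geometric growth gives $\Delta_N=o(\sqrt N)$.

For the last statement, apply the Cauchy–Schwarz inequality to (12), using that $\sum_jq_j^{-1/2}$ is bounded by an absolute constant:
$$\Delta_N^2\le C\sum_{q\ge1}q^{-3/2}\min(N,\langle q\rho\rangle^{-1})^2 .$$
The right side has integral $O(N)$ over any bounded range of $\rho$. Replace $N$ by its upper bound $T/(2\theta_{\min})$ and integrate first in $\theta_3$. Theorem 1 then bounds the upper integral of $R_T$ by a constant.

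For the lower integral, fix an interior point of the box with reduced ratio $p/q$, where $q\ge q_*$. The set where $|q\rho-p|\le\theta_{\min}/T$ has volume at least $c/T$ in the box. On it, Lemma 5 and (13) give $R_T\ge cT$ uniformly. ∎

Thus the obstruction is not confined to a null set of timings. Averaged over a box, the worst-case error of IPA can be reduced from order $T$ to order 1, and no further.

If arrivals are observed for a time $T'\ge T$ while the cost horizon remains $T$, the proofs of Theorem 1 and Lemma 3 replace the rate in Theorem 4 by $\Delta_N^2/T'$. At $\theta=[15,15,15,15]$, the proof of Theorem 3 likewise gives $T^2/T'$. At that setting, every method needs an observation time of order $T^2$ to keep its worst-case error bounded.

## 6. Conclusions and Future Work

For two intersections with unit discharge rates and arrivals satisfying (A1)–(A3), we have found the optimal order of gradient estimation error at every non-exceptional cycle ratio, and a dichotomy at the exceptional ones. The lower bounds remain valid for any larger class of arrival laws. The optimal estimator needs the arrival record and more computation than IPA.

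The results concern worst-case absolute error when the cycle lengths are free to vary. They do not apply to changes of the GREEN splits within fixed cycles, and they do not by themselves show that a gradient iteration fails. It remains open to find the exact rate with unbounded bursts, with blocking, or with three or more intersections, where several cycle ratios interact.

## References

Alabdulkareem, A. and Honorio, J. (2020). Information-theoretic lower bounds for zero-order stochastic gradient estimation. arXiv:2003.13881.

Cassandras, C.G., Wardi, Y., Panayiotou, C.G., and Yao, C. (2010). Perturbation analysis and optimization of stochastic hybrid systems. *European Journal of Control*, 16(6), 642–664.

Chen, Y. and Cassandras, C.G. (2024). Scalable adaptive traffic light control over a traffic network including turns, transit delays, and blocking. arXiv:2404.17479.

Drmota, M. and Tichy, R.F. (1997). *Sequences, Discrepancies and Applications*. Springer.

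Fleck, J.L., Cassandras, C.G., and Geng, Y. (2016). Adaptive quasi-dynamic traffic light control. *IEEE Trans. Control Systems Technology*, 24(3), 830–842.

Geng, Y. and Cassandras, C.G. (2012). Multi-intersection traffic light control using infinitesimal perturbation analysis. arXiv:1204.1910.

Geng, Y. and Cassandras, C.G. (2015). Multi-intersection traffic light control with blocking. *Discrete Event Dynamic Systems*, 25, 7–30.

Howell, W.C. (2006). *Simulation Optimization of Traffic Light Signal Timings via Perturbation Analysis*. PhD thesis, University of Maryland.

Johnstone, I.M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Annals of Statistics*, 32(5), 1781–1804.

Lam, H., Li, H., and Zhang, X. (2020). Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443.

Le Boudec, J.-Y. and Thiran, P. (2001). *Network Calculus*. Springer.

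Panayiotou, C.G., Howell, W.C., and Fu, M. (2005). Online traffic light control through gradient estimation using stochastic fluid models. *Proc. 16th IFAC World Congress*.

Schmidt, W.M. (1972). Irregularities of distribution, VII. *Acta Arithmetica*, 21, 45–50.

Seatzu, C. and Wardi, Y. (2015). Congestion management in traffic-light intersections via infinitesimal perturbation analysis. arXiv:1507.07799.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Witsenhausen, H.S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28(1), 100–113.

Ziemann, I., Tsiamis, A., Sandberg, H., and Matni, N. (2022). How are policy gradient methods affected by the limits of control? arXiv:2206.06863.
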